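# Maximum-Residual Error Bounds for Physics-Informed Neural Networks on Hyperbolic and Hypoelliptic Equations with Constant Coefficients in up to Four Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear ODE, the largest residual of a physics-informed neural network bounds its largest error, whatever the architecture. For a PDE, the same conclusion requires the fundamental solution to be a measure. This paper proves that property for every scalar constant-coefficient operator in at most four variables that is hyperbolic or hypoelliptic. The order, the lower-order terms and the multiplicities of the characteristics are arbitrary.

For the corresponding well-posed initial value problems, on the whole space or a periodic box in at most three space dimensions, we obtain pointwise bounds for bounded errors with exact initial data. A residual of size $\varepsilon$ gives an error $O(\varepsilon)$ under strict stability and $O(\varepsilon(1+t)^\kappa)$ under marginal stability. The dimension is sharp in the hyperbolic case.

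The hypoelliptic case concerns a question of Marcel Riesz, which Hörmander answered positively in two variables and negatively in fourteen or more. We answer it positively in three and four variables, and negatively in ten or more. Five to nine variables remain open.

## 1 Introduction

A physics-informed neural network (PINN) is trained to make the residual of a differential equation small [1, 2]. The residual can be evaluated, while the error cannot. An inequality between the two is therefore needed before a network solution can be trusted.

Liu, Huang and Protopapas [3] gave such inequalities for linear ODEs. If the residual never exceeds $\varepsilon$, the error is $O(\varepsilon)$ for strictly stable equations with constant coefficients. It is $\varepsilon$ times a power of $t$ for marginally stable ones. They proposed PDEs as a next step.

For PDEs, the location of the characteristic roots no longer decides the matter. The error is the convolution of the residual with a fundamental solution, and that distribution may fail to be a measure. This happens for the wave equation in four space dimensions. We show that it never happens in three space dimensions for hyperbolic or hypoelliptic equations.

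All operators in this paper are scalar and linear, with constant complex coefficients. We make three contributions.

1. In at most three space dimensions, the ODE bounds extend to every hyperbolic equation, and to every hypoelliptic equation whose modes have bounded growth rate (Propositions 3 and 4). We assume exact initial data and a bounded error on $\mathbb R^d$. This includes periodic boundary conditions.
2. Every fundamental solution of a hypoelliptic operator in at most four variables is locally integrable (Proposition 2).
3. An explicit hypoelliptic operator in $n\ge10$ variables has no such fundamental solution, and admits no maximum-residual bound (Proposition 5).

The last two results settle six of the eleven dimensions that Hörmander [4] left open in Riesz's question.

Section 2 fixes notation and Section 3 reviews earlier results. Section 4 proves the bounds, using two geometric lemmas proved in the appendices. Section 5 treats higher dimensions. Sections 6 and 7 give conclusions and open problems.

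## 2 Background

Let $P$ be a polynomial of degree $m\ge1$ on $\mathbb R^n$, with principal part $P_m$, and let $D=-i\partial$. The exact solution satisfies $P(D)u^*=f$. A network solution $u$ has residual $r=P(D)u-f$. We use nothing about $u$ beyond the stated regularity and side conditions.

A *fundamental solution* is a distribution $E$ with $P(D)E=\delta$. Constants in $\lesssim$ and $\approx$ may depend on the fixed polynomials involved.

For a polynomial $F$, put
$$\tilde F(\zeta)=\Big(\sum_\alpha|\partial^\alpha F(\zeta)|^2\Big)^{1/2}.$$
By equivalence of norms on polynomials of bounded degree,
$$\tilde F(\zeta)\approx\sup_{|h|\le1}|F(\zeta+h)|\approx\int_{|h|\le1}|F(\zeta+h)|\,dh,\qquad \widetilde{FG}\approx\tilde F\tilde G. \tag{1}$$
Also $\tilde F\gtrsim1$ if $F\neq0$.

**Hypoelliptic operators** [5, §11.1]. The polynomial $P$ is hypoelliptic if $\partial^\alpha P/P\to0$ at infinity for every $\alpha\ne0$. Equivalently, $U$ is smooth wherever $P(D)U$ is smooth. In that case there is $c>0$ such that, for large $\zeta$,
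$$|P(\zeta)|\gtrsim|\zeta|^c,\qquad |\partial^\alpha P/P|\lesssim|\zeta|^{-c|\alpha|}. \tag{2}$$

Such a $P$ has positive degree and a *constant leading coefficient in every real direction*. Indeed, let $a(\zeta')$ be its leading coefficient in $\zeta_n$. Then $\partial_jP/P\to\partial_ja/a$ as $\zeta_n\to\infty$, wherever $a\ne0$. Hence $\nabla a=0$.

**Evolution equations.** Write $n=1+d$, $x=(t,x')$, $\zeta=(\tau,\xi)$ and $N=(1,0,\dots,0)$. The growth rate of the modes $e^{ix\cdot\zeta}$ is
$$\omega=\sup\{-\operatorname{Im}\tau:\ P(\tau,\xi)=0,\ \xi\in\mathbb R^d\}.$$
Suppose that $\omega<\infty$, and that $P$ has degree $k\ge1$ in $\tau$ with constant leading coefficient. For $\sigma>\omega$, the polynomial $P_\sigma(\zeta)=P(\zeta-i\sigma N)$ satisfies $|P_\sigma|\gtrsim(\sigma-\omega)^k$. The *forward fundamental solution*
$$E=e^{\sigma t}\mathcal F^{-1}(1/P_\sigma) \tag{3}$$
is independent of $\sigma$ and supported in $t\ge0$. The distribution $e^{-\sigma t}E$ is rapidly decreasing, so it can be convolved with tempered distributions.

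**Hyperbolic operators** [5, §§12.4–12.5]. The polynomial $P$ is hyperbolic, in the sense of Gårding, if $P_m(N)\ne0$ and $\omega<\infty$. We use four standard consequences.

- $P_m$ is hyperbolic and is a constant multiple of a real polynomial.
- $\tilde P\lesssim\tilde P_m$.
- $|P_{\sigma_1}|\gtrsim\tilde P$ for some $\sigma_1\ge1$.
- $E$ is supported in a cone $|x|\le Ct$.

## 3 Previous Work

The bounds of [3] were extended in [6] to certain nonlinear ODEs and to first-order linear PDEs. Recent work on certification [7, 8] stresses that a residual bound must be paired with a stability estimate for the equation. We supply that estimate, in the maximum norm, for two whole classes of operators.

In $L^2$, Hörmander [9] proved $\|U\|\le C\|P(D)U\|$ for every $P\ne0$ and every test function $U$ in a fixed bounded set. The corresponding $L^p$ estimates fail in general, as Littman [10] showed for the wave operator. Strictly hyperbolic equations can be treated with the $L^p$ theory of Fourier integral operators [11]. That theory does not cover general multiple characteristics, whose singularities were studied in [12].

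Marcel Riesz asked whether the fundamental solutions of a hypoelliptic operator are always locally integrable. Hörmander [4] proved this for $n=2$ and gave counterexamples for $n\ge14$. We know of no published answer for the dimensions in between.

Several of our tools are classical. Proposition 1 is a variant of Bernstein's argument for absolute convergence. Appendix A uses a Zariski-type compactness argument with valuations, together with triangular coordinates like those in Pukánszky's parametrization of unipotent orbits. Section 5 detects non-integrability by stationary phase, a standard device for Fourier multipliers.

## 4 Error Bound Proof and Methodology

The *shadow* of a set along a unit vector $e$ is its orthogonal projection onto $e^\perp$. Our plan is to split the region $\tilde P\approx\lambda$ into pieces with small shadows. Each piece may use its own direction.

### 4.1 A Projection Estimate

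**Proposition 1.** Let $g$ be measurable and supported in $|\zeta|\le L$. Suppose its total variation on every line parallel to $e$ is at most $A$. Suppose the shadow of $\{g\ne0\}$ along $e$ has measure at most $a$. Then
$$\int_{|x|\le T}|\mathcal F^{-1}g|\le C_nA\,(T^{n-1}a)^{1/2}\log(2+TL).$$

**Proof.** Take $e=e_n$. The partial inverse transform of $g$ in $\zeta_n$ is at most $CA\min(L,1/|x_n|)$, and it vanishes off the shadow. Plancherel's theorem gives
$$\|\mathcal F^{-1}g(\cdot,x_n)\|_2\le CAa^{1/2}\min(L,1/|x_n|).$$
Apply Cauchy–Schwarz in the first $n-1$ variables and integrate in $x_n$. ∎

Sharp cutoffs cause no difficulty in applying this estimate. A semialgebraic set of bounded complexity meets each line in boundedly many intervals. A real rational function of bounded degree has boundedly many intervals of monotonicity. For all multipliers below, the variation along a line is therefore at most a constant times the stated supremum bound.

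### 4.2 Hypoelliptic Equations

Fix a rational $\theta>0$. Let $F_1,\dots,F_{n-1}$ be real polynomials that are constant along a direction $e$. Suppose their Jacobian $J$ on $e^\perp$ is not identically zero. We call
$$\{\zeta:\ \tilde F_1\cdots\tilde F_{n-1}\le\tilde P^{2+\theta}\tilde J\} \tag{4}$$
a *good set*. The main step is the following lemma, proved in Appendix A.

**Lemma A.** Let $P$ be hypoelliptic and $2\le n\le4$. For every rational $\theta>0$, finitely many good sets cover the complement of a bounded set.

**Proposition 2.** If $P$ is hypoelliptic and $n\le4$, every fundamental solution of $P(D)$ is locally integrable.

Consequently, if $|r|\le\varepsilon$ on a bounded open set $\Omega$, then $u$ is uniformly within $C_{P,\Omega}\,\varepsilon$ of some exact solution on $\Omega$. If $u-u^*$ has compact support in $\Omega$, then $|u-u^*|\le C_{P,\Omega}\,\varepsilon$.

**Proof.** The case $n=1$ is elementary, so let $n\ge2$. Take a smooth dyadic partition of unity and put $g_\lambda=\phi(|P|/\lambda)/P$ for large dyadic $\lambda$. Then
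$$\sum_\lambda g_\lambda=(1-\chi)/P,\qquad \chi\in C_c^\infty.$$
By (2), there are $\gamma,K>0$ such that, on the support of $g_\lambda$,
$$\tilde P\approx\lambda,\qquad|\zeta|\le\lambda^K,\qquad|\partial^\alpha g_\lambda|\lesssim\lambda^{-1-2\gamma|\alpha|}.$$
Repeated integration by parts gives
$$\int_{|x|\ge\lambda^{-\gamma}}|\mathcal F^{-1}g_\lambda|\lesssim\lambda^{-1}.$$

Apply Lemma A with $\theta<\gamma$. Consider the part of $\operatorname{supp}g_\lambda$ in one good set. By (1), its shadow has measure at most
$$C\lambda^{2+\theta}\int_{|\zeta'|\le\lambda^K}\frac{\tilde J}{\prod\tilde F_i}
\lesssim\lambda^{2+\theta}\int_{|\zeta'|\le\lambda^K+1}\frac{|J|}{\prod(1+|F_i|)}
\lesssim\lambda^{2+\theta}(\log\lambda)^{n-1}.$$
The last step uses the area formula. By Bézout's theorem, the map $(F_1,\dots,F_{n-1})$ has boundedly many regular preimages of each point.

Make the finitely many good sets disjoint and apply Proposition 1 to each, with $A\lesssim\lambda^{-1}$ and $T=\lambda^{-\gamma}$. We obtain
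$$\|\mathcal F^{-1}g_\lambda\|_1\lesssim\lambda^{-1}+\lambda^{(\theta-\gamma)/2}(\log\lambda)^n.$$
This is summable over dyadic $\lambda$. Thus $H=\mathcal F^{-1}((1-\chi)/P)$ belongs to $L^1$.

Since $P(D)H-\delta$ is smooth, every fundamental solution $E$ differs from $H$ by a smooth function. Finally, $u-E*(1_\Omega r)$ is an exact solution on $\Omega$. It equals $u^*$ when $u-u^*$ has compact support. ∎

### 4.3 Hyperbolic Equations

Call a polynomial *complete* if it is not constant along any real direction. Put $S_\lambda=\{\lambda\le\tilde P<2\lambda\}$. The following lemma is proved in Appendix B.

**Lemma B.** Let $n\in\{3,4\}$ and $m\ge3$, and let $P_m$ be real and complete. For $\lambda\ge2$, the set $S_\lambda$ splits into semialgebraic pieces of bounded complexity. Along suitable directions, their shadows have measures $a_j$ with
$$\sum_ja_j^{1/2}\lesssim\lambda^{7/8}\log\lambda. \tag{5}$$

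**Proposition 3.** Let $P$ be hyperbolic and $d\le3$. Then the forward fundamental solution $E$ is a locally finite measure. If $\omega\le0$, there are $C,\kappa$ such that
$$|E|(\{t\le T\})\le C(1+T)^\kappa\qquad(T\ge0). \tag{6}$$

**Proof.** Replacing $P$ by $P(\cdot-i\omega N)$ multiplies $E$ by $e^{-\omega t}$. It therefore suffices to prove (6) when $\omega\le0$.

If $P_m$ is constant along a direction, so is $P$, because $\tilde P\lesssim\tilde P_m$. Removing such directions writes $E$ as a lower-dimensional fundamental solution tensored with a Dirac mass. We may thus assume that $P_m$ is complete. After scaling, $P_m$ is real, $P_m(N)>0$ and $\tilde P\ge2$. The derivatives of order $m-1$ then show that $|\zeta|\lesssim\lambda$ on $S_\lambda$.

The roots of $P$ in $\tau$ lie in the closed upper half-plane. Comparing linear factors gives
$$|P_\sigma|\ge(\sigma/\sigma_1)^m|P_{\sigma_1}|\gtrsim\sigma^m\tilde P\qquad(0<\sigma\le1). \tag{7}$$
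Let $T\ge1$ and $\sigma=1/T$. By (3) and the support property, it is enough to bound the mass of $\mathcal F^{-1}(1/P_\sigma)$ on $|x|\le CT$ by a power of $T$.

*Case $n\le2$ or $m\ge3$.* Estimate (5) holds, trivially if $n\le2$ and by Lemma B otherwise. Apply Proposition 1 to each piece of $S_\lambda$, with $A\lesssim T^m/\lambda$. The total mass is at most
$$CT^{m+2}\sum_{\lambda\text{ dyadic}}\lambda^{-1/8}(\log\lambda)^2\lesssim T^{m+2}.$$

*Case $m=2$ and $n\in\{3,4\}$.* Write $P(\zeta)=Q(\zeta-b)+\mu$, where $Q$ is a real Lorentzian form and $b\in\mathbb C^n$. Let $\Gamma$ be the component of $\{Q>0\}$ containing $N$.

We claim that $\operatorname{Im}b\in\overline\Gamma$. Otherwise $\operatorname{Im}b+\sigma_0N\in\partial\Gamma$ for some $\sigma_0>0$. Choose a null vector $\nu\neq0$ whose span contains this vector. As $\rho\to\infty$,
$$\rho^{-1}P(\operatorname{Re}b+\rho\nu-izN)\to-2i(z-\sigma_0)Q(\nu,N)$$
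locally uniformly in $z\in\mathbb C$. Here $Q(\nu,N)\ne0$. Hurwitz's theorem gives zeros with $\operatorname{Re}z>0$, contradicting $\omega\le0$.

It follows that $P^0=Q(\cdot-b)$ also has growth rate at most $0$. Its forward fundamental solution is $e^{ib\cdot x}E_Q$, where $E_Q$ is that of the wave operator. For $n\le4$, $E_Q$ is a measure with mass $O(T^2)$ on $t\le T$. The claim gives $|e^{ib\cdot x}|\le1$ on its support.

It remains to treat the difference
$$1/P_\sigma-1/P^0_\sigma=-\mu/(P_\sigma P^0_\sigma).$$
By (7), this is $O(T^4\lambda^{-2})$ on $S_\lambda$. Every shadow of $S_\lambda$ has measure $O(\lambda^3)$. Proposition 1 gives the summable bound $CT^6\lambda^{-1/2}\log\lambda$. ∎

### 4.4 The Error Bound for Initial Value Problems

**Proposition 4.** Let $d\le3$. Let $P$ be hyperbolic, or hypoelliptic with $\omega<\infty$, and let $k$ be its order in $t$. There are constants $C,\kappa$, depending only on $P$, with the following property.

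Suppose that $u,u^*\in C^m([0,T]\times\mathbb R^d)$, that $u-u^*$ is bounded, and that $\partial_t^ju=\partial_t^ju^*$ at $t=0$ for $j<k$. If $|r|\le\varepsilon$ on $[0,T]\times\mathbb R^d$, then at every point of this set:

a) $|u-u^*|\le C\varepsilon$ if $\omega<0$;

b) $|u-u^*|\le C\varepsilon(1+t)^\kappa$ if $\omega=0$;

c) $|u-u^*|\le C\varepsilon(1+t)^\kappa e^{\omega t}$ if $\omega>0$.

The bound on $u-u^*$ does not enter the constants. Boundedness is automatic when both functions are periodic in space.

**Proof.** We first check (6) for hypoelliptic $P$ with $\omega\le0$. By Proposition 2, $E$ is integrable on $|x|\le1$. For $0<\sigma\le1$, use (2) at large $\zeta$ and $|P_\sigma|\gtrsim\sigma^k$ elsewhere. This gives
$$|\partial^\alpha(1/P_\sigma)|\lesssim\sigma^{-k(|\alpha|+1)}(1+|\zeta|)^{-c|\alpha|}.$$
Taking $|\alpha|$ large yields $|e^{-\sigma t}E(x)|\lesssim\sigma^{-\kappa}|x|^{-n-1}$ for $|x|\ge1$. The choice $\sigma=1/(1+T)$ proves (6).

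For either class, apply (6) to $P(\cdot-i\omega N)$. We get
$$\int_{t\le T}e^{-\omega t}\,d|E|\lesssim(1+T)^\kappa. \tag{8}$$
If $\omega<0$, summing over unit time intervals shows that $|E|$ has finite total mass.

Extend $U=u-u^*$ by zero to $t<0$. The initial conditions give $P(D)U=1_{t>0}\,r$ for $t<T$. Fix $T'<T$, and let $\chi(t)$ be smooth, equal to $1$ for $t\le T'$ and zero near $T$ and beyond. Since $U$ is bounded, $\chi U=E*P(D)(\chi U)$. Since $E$ is supported in $t\ge0$,
$$|u-u^*|\le|E|*\big(1_{t>0}|r|\big) \tag{9}$$
almost everywhere in $t<T'$. Now use (8), let $T'\to T$, and use continuity. ∎

As in [3], one may divide the domain into cells and replace $|r|$ in (9) by its maximum on each cell. This tightens the bound.

## 5 Counterexamples in Higher Dimensions

### 5.1 Hyperbolic Equations

Apply a bound $|u-u^*|\le C(T)\varepsilon$ to $u-u^*=E*r$, with $r\in C_c^\infty(\{t>0\})$. It forces $E$ to be a measure on $0<t<T$. The forward fundamental solution of the wave operator is not a measure when $d\ge4$. The restriction $d\le3$ in Propositions 3 and 4 is therefore sharp for hyperbolic equations. This example is classical [10].

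### 5.2 Hypoelliptic Equations

**Proposition 5.** Let $n\ge10$. For $(\tau,s,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, put
$$P=\tau^3-\tau g(\xi)+i\big[(|\xi|^2-s^5)^2+s^9\big],\qquad g(\xi)=\sum_j\xi_j^3.$$
Then $P$ is hypoelliptic, and no measure solves $P(D)E=\delta$ near the origin. Hence, for a nonempty open set $\Omega$, no inequality $\|U\|_\infty\le C\|P(D)U\|_\infty$ holds for all $U\in C_c^\infty(\Omega)$.

**Proof.** *Hypoellipticity.* Write $P=Q+iR$, $V=|\xi|^2-s^5$ and $\rho=|\xi|^{1/5}+|s|^{1/2}$. At each point, either $s\gtrsim\rho^2$ or $|V|\gtrsim\rho^{10}$. So for large $\rho$,
$$R\gtrsim V^2+\rho^{18}.$$
Derivatives of $V$ of positive order are $O(\rho^8)$. Those of $R$ are therefore $O(|V|\rho^8+\rho^{16})=O(R/\rho)$. They are bounded when $\rho$ is bounded.

Fix a large constant $C_0$ and let $(\tau,s,\xi)\to\infty$.

- If $|\tau|\le C_0\rho^{15/2}$, then $\rho\to\infty$. The derivatives of $Q$ of positive order are $O(\rho^{35/2})=o(R)$.
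- Otherwise $|Q|\gtrsim|\tau|^3\to\infty$, and those derivatives are $O(|\tau|^{7/3})$.

In both cases $\partial^\alpha P/P\to0$ for $\alpha\ne0$.

*A consequence of integrability.* Suppose a measure $E$ as in the statement exists. The parametrix $H=\mathcal F^{-1}((1-\chi)/P)$ differs from $E$ by a smooth function near $0$. By (2), it is smooth and rapidly decreasing away from $0$. Thus $H$ is an $L^1$ function plus a multiple of $\delta$. The multiple vanishes because $\hat H\to0$ at infinity.

Put $h=g^{1/2}$ and $s_0=|\xi|^{2/5}$. At $\xi=\mathbf 1=(1,\dots,1)$, the Hessian of $h$ is a positive multiple of
$$6I-\frac{9}{2(n-2)}\mathbf 1\mathbf 1^T.$$
Its eigenvalues are $6$ and $3/2$, so it is nondegenerate. Choose a nonzero smooth $a\ge0$ supported close to $\mathbf 1$. Choose $\phi\in C_c^\infty(\{s>1/2\})$ equal to $1$ near $\{(h(\xi),s_0(\xi),\xi):\xi\in\operatorname{supp}a\}$.

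Now let $\rho$ be a large parameter, and set
$$M_\rho=\phi\,/\,P(\rho^{15/2}\tau,\rho^2s,\rho^5\xi).$$
After undoing the dilation, $\mathcal F^{-1}M_\rho$ is the convolution of $H\in L^1$ with a shrinking dilate of $\mathcal F^{-1}\phi$. The latter function has mean zero. Therefore
$$\|\mathcal F^{-1}M_\rho\|_1\to0. \tag{10}$$

*A lower bound.* Let $\Lambda=\rho^{9/2}$. Take a nonzero Schwartz function $\psi\ge0$ with compactly supported Fourier transform. Let $\beta(p)=\int e^{-ipt}b(t)\,dt$, where $b\in C_c^\infty(1,2)$ is nonnegative and nonzero. Define
$$G_\rho=\Lambda\beta\big(\Lambda(\tau-h)\big)\ \rho\,\psi\big(\rho(s-s_0)\big)\ a(\xi).$$
Its Fourier transform is
$$\hat G_\rho(t,y,x)=\hat\beta(t/\Lambda)\,\hat\psi(y/\rho)\int e^{-i(th+ys_0+x\cdot\xi)}a\,d\xi.$$
On its support, $|t|\approx\Lambda$ and $|y|=o(\Lambda)$. Stationary phase gives
$$\|\hat G_\rho\|_\infty\lesssim\Lambda^{-(n-2)/2}.$$

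Substitute $\tau=h+p/\Lambda$ and $s=s_0+q/\rho$. The imaginary part of $P$ shows that $\rho^{18}M_\rho$ is uniformly bounded. Dominated convergence gives
$$\rho^{18}\int M_\rho G_\rho\to\iiint\frac{\beta(p)\psi(q)a(\xi)}{2gp+iB}\,dp\,dq\,d\xi,\qquad B=25s_0^8q^2+s_0^9>0.$$
By residues,
$$\int\frac{\beta(p)\,dp}{2gp+iB}=-\frac{\pi i}{g}\int e^{-tB/(2g)}b(t)\,dt.$$
The limit is therefore nonzero. Since $|\int M_\rho G_\rho|\lesssim\|\mathcal F^{-1}M_\rho\|_1\|\hat G_\rho\|_\infty$, we obtain
$$\|\mathcal F^{-1}M_\rho\|_1\gtrsim\rho^{-18}\Lambda^{(n-2)/2}=\rho^{9(n-10)/4}.$$
This contradicts (10).

For the last assertion, translate so that $0\in\Omega$. If the inequality held, the Hahn–Banach theorem would represent $P(D)U\mapsto U(0)$ by a measure. Its reflection would solve $P(D)E=\delta$ near $0$. ∎

## 6 Conclusion

In at most three space dimensions, the maximum residual controls the maximum error for scalar constant-coefficient equations that are hyperbolic, or hypoelliptic with bounded growth rate. The result holds on the whole space or a periodic box, for bounded errors with exact initial data. As for ODEs, the growth rate of the modes selects the form of the bound, and the network plays no role in the constants.

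The dimension cannot be ignored. The bound fails for the wave equation in four space dimensions, and Proposition 2 fails in ten variables.

## 7 Future Work

We have not settled Riesz's question for $5\le n\le9$. We have also not optimized $\kappa$, and Lemma A gives no explicit constants. For a given equation, a numerical bound requires estimating $|E|$ in (9). Systems, variable coefficients and domains with boundary are outside the scope of Proposition 4.

## Appendix A: Proof of Lemma A

Suppose the lemma fails for some $\theta$. We construct a notion of degree on polynomials and show that it is incompatible with hypoellipticity.

### A.1 The degree function

There is an ultrafilter on $\mathbb R^n$ containing the complements of all good sets and of all bounded sets. Along it, define
$$v(F)=\lim\frac{\log\tilde F}{\log\tilde P},\qquad v(0)=-\infty.$$
By (1) and (2), $0\le v(F)<\infty$ for $F\ne0$. Moreover $v(P)=1$ and
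$$v(FG)=v(F)+v(G),\qquad v(F+G)\le\max(v(F),v(G)),$$
$$v(\bar F)=v(F),\qquad v(\partial_jF)\le v(F).$$
Thus $W=\{F:v(F)\le1\}$ is a vector space closed under differentiation and conjugation. Real linear changes of coordinates do not affect $v$.

Let $F_1,\dots,F_{n-1}$ be constant along a common real direction, with Jacobian $J$. The definition (4) gives
$$v(J)\le\sum_iv(F_i)-2-\theta. \tag{11}$$
This also holds for complex $F_i$, by expanding $J$ in their real and imaginary parts. Strict upper bounds for $v$ below are understood to be trivially true for the zero polynomial.

### A.2 Triangular coordinates

We choose coordinates successively. Suppose $\zeta_1,\dots,\zeta_{j-1}$ have been chosen. Put
$$\mathcal R_{j-1}=\mathbb C[\zeta_1,\dots,\zeta_{j-1}],\qquad w_j=\inf\{v(F):F\notin\mathcal R_{j-1}\}.$$
Since $P$ is complete, $w_1\le\dots\le w_n\le1$.

Given a real $F\notin\mathcal R_{j-1}$, take a derivative $y$ of maximal order that is still outside $\mathcal R_{j-1}$. All first derivatives of $y$ lie in $\mathcal R_{j-1}$. Hence $y$ is a nonzero linear form in the remaining variables plus an element of $\mathcal R_{j-1}$. We take this linear form as $\zeta_j$. In this way we obtain real polynomials
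$$y_j\in\zeta_j+\mathcal R_{j-1},\qquad v(y_j)\le\min(1,w_j+\theta/4).$$
Since $v$ takes finitely many values on affine polynomials, we may arrange $v(\zeta_1)=w_1$.

The Jacobian of $y_1,\dots,y_{n-1}$ is $1$. If $n\le3$, this already contradicts (11). So $n=4$, and
$$w_1+w_2+w_3>2,\qquad w_1+w_2>1,\qquad w_1>0. \tag{12}$$
Write $s=\zeta_1$, $z=(\zeta_2,\zeta_3,\zeta_4)$ and $Z=\{s=0\}$. We will often use two facts.

- A polynomial with $v<w_1$ is constant.
- The product of a nonconstant polynomial and a polynomial outside $\mathcal R_{j-1}$ has $v\ge w_1+w_j$.

Call a plane $\Pi\subset Z$ *admissible* if $W$ contains a real polynomial $y=\ell(z)+b(s)$, with $\ell$ linear and $\ker\ell=\Pi$. The polynomial $y_2$ shows that $\Pi_0=\{\zeta_1=\zeta_2=0\}$ is admissible.

If $e,e'$ span an admissible plane and $\partial_eG=0$, apply (11) to $(s,y,G)$. This gives
$$v(\partial_{e'}G)<v(G)+w_1-1. \tag{13}$$
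If $G\in\mathcal R_2$, apply (11) to $(s,G,y_3)$. This gives
$$v(\partial_2G)<v(G)+w_1+w_3-2. \tag{14}$$

### A.3 The degree is at least two in every direction

Write $\zeta_e$ for the coordinate along a direction $e$. Suppose $P$ has degree one along $e$. After scaling, $P=\zeta_e+b$ with $\partial_eb=0$. Put $g=\operatorname{Im}b\in W$.

Apply hypoellipticity on the hypersurface $\zeta_e=-\operatorname{Re}b$. It shows that $|g|\to\infty$ and that $g$ is hypoelliptic on $\mathbb R^3$. After changing its sign and adding a constant, we may assume $g\ge0$.

Let $p(t)=\sum_{j\le k}p_jt^j$ be any nonnegative monic polynomial of positive degree. Evaluating it at $\pm(\max_j|p_j|)^{1/2}$ gives
$$|p_{k-1}|\le(k+1)\big(\max_j|p_j|\big)^{1/2}.$$
Apply this to $g$ along any direction $e'$ of $\mathbb R^3$, where its leading coefficient is constant. The polynomial $y=\partial_{e'}^{k-1}g$ satisfies $y^2\lesssim\tilde g$. Hence $v(y)\le1/2$ and $\partial_{e'}y\ne0$.

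The construction in A.2, carried out on $\mathbb R^3$, now gives three triangular coordinates with $v\le1/2$. This contradicts (11).

### A.4 Quadratic elements of $W$

Let $e\in Z$ be nonzero. By A.3, a normalized derivative of $P$ along $e$ has the form
$$F=X^2+c\in W,\qquad X=\zeta_e-q,\qquad\partial_eq=\partial_ec=0.$$
Here $X\in W$ and $v(X)\ge w_2$. Hence $v(X)+w_1>1$ and $v(c)\le2v(X)$.

Suppose $e,e'$ span an admissible plane. By (13), $v(\partial_{e'}c)<v(X)+w_1$. Also
$$\partial_{e'}F=-2X\partial_{e'}q+\partial_{e'}c\in W.$$
It follows that $v(\partial_{e'}q)<w_1$, so $\partial_{e'}q$ is constant. Then $\partial_{e'}c\in W$, and (13) shows that $\partial_{e'}^2c$ is constant.

Put $F_e=\operatorname{Re}F$. We have shown the following.

$(*)$ The real polynomial $F_e\in W$ satisfies $\partial_e^2F_e=2$. It has constant Hessian along every admissible plane containing $e$.

### A.5 Every plane in $Z$ is admissible

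By $(*)$, some real combination $F$ of the $F_e$, $e\in\Pi_0$, has a constant nondegenerate Hessian along $\Pi_0$. Indeed, if the Hessian of $F_e$ has kernel $e'$, then $F_{e'}+tF_e$ works for a suitable $t$.

Completing the square and factoring over $\mathbb C$ gives
$$F=Y_+Y_-+c,\qquad c\in\mathcal R_2.$$
Modulo $\mathcal R_2$, the $Y_\pm$ are independent linear forms in $\zeta_3,\zeta_4$. They belong to $W$, being combinations of $\partial_3F$ and $\partial_4F$. Thus $v(c)\le2$, and (14) gives
$$v(\partial_2c)<w_1+w_3,\qquad v(\partial_2^2c)<2w_1.$$

Put $f_\pm=\partial_2Y_\pm\in W\cap\mathcal R_2$. By (14), the $\partial_2f_\pm$ are constants. Since $\partial_2F$ and $\partial_2^2F$ lie in $W$, (12) yields
$$v(f_+Y_-+f_-Y_+)<w_1+w_3,\qquad v(f_+f_-)<w_1+w_2.$$
The second inequality says that one of $f_\pm$ is constant, or both lie in $\mathbb C[s]$.

Let $f^0_\pm=f_\pm-f_\pm(0)$. The first inequality remains true for $f^0_+Y_-+f^0_-Y_+$. Unless both $f^0_\pm$ vanish, this polynomial is a nonconstant polynomial times one outside $\mathcal R_2$. Such a product has $v\ge w_1+w_3$. Hence both $f_\pm$ are constant.

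Together with $y_2$, the real and imaginary parts of $Y_\pm$ now provide real elements
$$\zeta_j+b_j(s)\in W\qquad(j=2,3,4). \tag{15}$$
So every plane in $Z$ is admissible.

### A.6 Every linear form belongs to $W$

By $(*)$ and A.5, for each nonzero $e\in Z$ we can write
$$F_e=A(z)+b(s)\cdot z+c(s),$$
where $A$ is a real quadratic form with $A(e)\ne0$.

Subtract from $\partial_sF_e$ a constant and a combination of the elements (15), so that the result is divisible by $s$. If $b'$ were nonconstant, the quotient would lie outside $\mathcal R_1$. The result would then have $v\ge w_1+w_2>1$, which is impossible. So $b$ is affine.

The components of $\nabla_zF_e$ are therefore affine elements of $W$. As $e$ varies, they span all affine polynomials together with $1$ and $s$.

Let $\mathcal A$ be the space of real quadratic forms $A$ on $Z$ for which $W$ contains a real polynomial
$$F=A(z)+s\beta(z)+c(s),\qquad\beta\text{ linear}. \tag{16}$$
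The forms in $\mathcal A$ have no common nonzero real zero. In (16) we have $c'=\partial_sF-\beta\in W$. Since $v=w_1\deg$ on $\mathbb C[s]$, it follows that $v(c)\le1+w_1$.

### A.7 The case $w_1\le1/2$

We first show that no nonzero $A\in\mathcal A$ is singular.

If $A$ has rank one, choose a nonzero $e\in\ker A\cap\ker\beta$. Then $\partial_eF=0$. By (13), every first derivative of $F$ along $Z$ is constant. This contradicts $A\ne0$.

If $A$ has rank two, factor it as $\ell_+\ell_-$ over $\mathbb C$. The polynomial $G=A(z)+c(s)$ is constant along $\ker A$ and has $v(G)\le1+w_1$. The Jacobian of $(s,\ell_+,G)$ is a nonzero multiple of $\ell_+$. Then (11) gives $0\le2w_1-1-\theta$, a contradiction.

The determinant is an odd function on ternary quadratic forms, so every two-dimensional space of them contains a nonzero singular one. Thus $\mathcal A$ is spanned by one form $A$. It has no nonzero real zero, so it is definite.

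Completing the square in (16) gives $v(A(z-sz_0))\le1+w_1$ for a real vector $z_0$. By definiteness, each coordinate of $z-sz_0$ has $v\le(1+w_1)/2$. Hence
$$w_1+w_2+w_3\le1+2w_1\le2,$$
contrary to (12).

### A.8 The case $w_1>1/2$

If $m=2$, then A.3 shows that $P$ is elliptic. This gives $w_1\le1/2$. So $m\ge3$, and $W$ contains a real cubic. Let $G$ be its homogeneous cubic part. By A.6, all first derivatives of $G$ lie in $W$.

Write $G$ in the smallest possible number of real linear coordinates $\eta$. Along the ultrafilter,
$$|\nabla G|\le\tilde P^{1+o(1)},\qquad|\eta|\ge\tilde P^{w_1-o(1)}.$$
So the limit of $\eta/|\eta|$ is a zero of $\nabla G$. Take that limit as the $\eta_0$ axis and write $\eta=(\eta_0,\eta')$. Then
$$G=\eta_0f(\eta')+g(\eta'),\qquad|\eta'|=o(|\eta_0|).$$

The quadratic form $f$ is nonzero, by minimality of the coordinates. It belongs to $W$, and $2w_1>1$, so it is not a product of two linear forms. Thus $\eta'\in\mathbb R^3$ and $f$ is nondegenerate. Consequently
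$$|\nabla_{\eta'}G|\gtrsim|\eta_0||\eta'|\ge\tilde P^{2w_1-o(1)}.$$
This contradicts the bound on $\nabla G$ and proves Lemma A. ∎

## Appendix B: Proof of Lemma B

Let $\mathcal Q$ be the real span of the derivatives of $P_m$ of order $m-2$. The derivatives of $P$ of orders $m-1$ and $m-2$ show that, on $S_\lambda$,
$$|\zeta|\lesssim\lambda,\qquad|Q(\zeta)|\lesssim\lambda\quad\text{for each fixed }Q\in\mathcal Q. \tag{17}$$
By compactness of the sphere, it suffices to treat a small fixed cone around each unit vector $\nu$.

If some $Q\in\mathcal Q$ has $Q(\nu)\ne0$, then $|\zeta|\lesssim\lambda^{1/2}$ in this cone. Any shadow then has measure $O(\lambda^{3/2})$.

Otherwise, choose coordinates $\zeta=(\zeta_0,\eta)$ with $\nu=(1,0)$. By Euler's identity, $P_m$ vanishes to order at least $m-1$ at $\nu$. So
$$P_m=\zeta_0f(\eta)+g(\eta),\qquad\deg f=m-1\ge2.$$
Completeness gives $f\ne0$.

### B.1 The form $f$ depends on at least two variables

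Suppose $f$ is not a multiple of a power of one linear form. After a linear change of $\eta$, the space $\mathcal Q$ contains $\zeta_0\eta_j+q_j(\eta)$ for $j=1,2$. If $n=3$, then (17) gives $|\eta|\lesssim\lambda^{1/2}$, and we project along $\nu$.

Let $n=4$. The implicit function theorem gives smooth functions $h_1,h_2$ such that, on our part of $S_\lambda$,
$$\eta_j=\zeta_0h_j(\eta_3/\zeta_0)+O(\lambda/\zeta_0).$$
The part with $\zeta_0\lesssim\lambda^{1/2}$ has a shadow of measure $O(\lambda^{3/2})$. Split the rest into dyadic ranges $\zeta_0\approx L$. In each range, split $\eta_3/\zeta_0$ into $O(K)$ intervals of length $1/K$, where $K=L\lambda^{-1/2}$.

For the interval centered at $p$, project along $(1,h_1(p),h_2(p),p)$. The following three linear forms are coordinates on the projection, with uniformly bounded distortion:
$$\eta_3-p\zeta_0=O(L/K)=O(\lambda^{1/2}),$$
$$\eta_j-h_j(p)\zeta_0-h_j'(p)(\eta_3-p\zeta_0)=O(L/K^2+\lambda/L)=O(\lambda/L)\qquad(j=1,2).$$
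Each range therefore contributes $O(K\lambda^{1/4}\lambda/L)=O(\lambda^{3/4})$ to (5). There are $O(\log\lambda)$ ranges.

### B.2 The form $f$ is a multiple of $\eta_1^{m-1}$

Now $\eta_1^2\in\mathcal Q$, so $|\eta_1|\lesssim\lambda^{1/2}$. We project along $\nu$. If $n=3$, the shadow has measure $O(\lambda^{3/2})$.

Let $n=4$ and $\eta'=(\eta_2,\eta_3)$. Let $\mathcal Q_0\subset\mathcal Q$ be spanned by the derivatives of order $m-3$ of $\partial_2P_m$ and $\partial_3P_m$. Its elements have the form $A(\eta')+\eta_1\ell(\eta)$, with $A$ quadratic and $\ell$ linear.

We use one elementary estimate. For a fixed nondegenerate binary form $A$, any real $c$ and any $\mu\ge1$,
$$\big|\{|\eta'|\lesssim\lambda:\ |A(\eta')-c|\le\mu\}\big|\lesssim\mu\log\lambda. \tag{18}$$
It suffices to check this for $\eta_2^2+\eta_3^2$ and for $\eta_2\eta_3$. There are three cases.

*Some $A$ has rank two.* Fix $\eta_1$, complete the square, and use (18). The shadow has measure $O(\lambda^{3/2}\log\lambda)$.

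*No $A$ has rank two, but some $A$ is nonzero.* After a change of $\eta'$, all the forms $A$ are multiples of $\eta_2^2$. By (17), $|\eta_2|\lesssim\lambda^{3/4}$.

Some element of $\mathcal Q_0$ involves $\eta_3$. Otherwise $\partial_2\partial_3P_m=\partial_3^2P_m=0$, so $\partial_3P_m$ is a multiple of $\partial_0P_m$, contrary to completeness. That element involves $\eta_3$ only through $\eta_1\eta_3$. For fixed $\eta_1,\eta_2$, it confines $\eta_3$ to an interval of length $O(\lambda/(1+|\eta_1|))$. The shadow has measure $O(\lambda^{7/4}\log\lambda)$.

*Every $A$ vanishes.* Then $P_m$ has degree at most two in $\eta'$. Hence
$$P_m=\eta_1^{m-2}\big(B(\eta')+\eta_1\ell(\zeta)\big),$$
and completeness forces the quadratic form $B$ to have rank two. The space $\mathcal Q$ contains $\eta_1\eta_2$, $\eta_1\eta_3$, and $B+\eta_1\ell'$ for some linear form $\ell'$.

By (17) and (18), the slice of the shadow at a fixed $\eta_1$ has area at most
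$$C\min\big(\lambda^2/\eta_1^2,\ \lambda(1+|\eta_1|)\log\lambda\big).$$
Integrating in $\eta_1$, with a split at $|\eta_1|=\lambda^{1/3}$, gives $O(\lambda^{5/3}\log\lambda)$.

Every case satisfies (5). All pieces are cut out of $S_\lambda$ by boundedly many inequalities of bounded degree. This proves Lemma B. ∎
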